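# Compressed Sensing with Prior Information and Scrambled Incoherent Matrices: Geometry and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mota, Deligiannis, and Rodrigues proved that $\ell_1$-$\ell_1$ minimization recovers a sparse signal in $\mathbb R^n$ from $2\bar h\log(n/\bar s)+\frac75\bar s+1$ Gaussian measurements. Here $\bar h$ counts the bad components of the prior information and $\bar s$ is an adjusted sparsity. We remove the Gaussian assumption. Take any real $m\times n$ matrix, possibly deterministic, whose row space has coherence at most $n^{-\alpha}$, and permute and sign its columns at random. We prove that $2\bar h\log(n/\bar s)+(1+\epsilon)\bar s$ noiseless measurements suffice with probability at least $1-1/n$, provided $n$ is large and $\bar h/n$ is small in terms of $\alpha$ and $\epsilon$. When $m/n\to0$, we also prove a converse, which places the phase transition of every such matrix at $(1+o(1))(\bar s+2\bar h\log(n/\bar h))$. The results cover incoherent tight frames, as well as randomly subsampled Fourier and Hadamard matrices with at least $n^\gamma$ rows, for any fixed $\gamma>0$.

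**Index Terms.** Compressed sensing, prior information, $\ell_1$-$\ell_1$ minimization, tight frames, phase transition.

## I. Introduction

The most precise guarantees in compressed sensing (CS) assume Gaussian measurements. Fast transforms and explicit frames are easier to store and to apply, but their guarantees usually carry unspecified constants. Such constants can hide the entire benefit of prior information.

**CS with prior information.** Let $x^\star\in\mathbb R^n$ have $s$ nonzero entries, let $y=Ax^\star\in\mathbb R^m$, and let $w$ be a known vector that resembles $x^\star$. We study $\ell_1$-$\ell_1$ minimization with the tradeoff parameter $\beta=1$ recommended in [1]:
$$\text{minimize}\quad \|x\|_1+\|x-w\|_1\qquad\text{subject to}\quad Ax=y.\tag{1}$$
We say that (1) *succeeds* if $x^\star$ is its only solution. Put
$$\bar h=|\{i:x_i^\star(x_i^\star-w_i)>0\}|,\qquad \xi=|\{i:w_i\ne x_i^\star=0\}|-|\{i:w_i=x_i^\star\neq0\}|,$$
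and $\bar s=s+\xi/2$. Suppose $\bar h>0$ and $x_i^\star=w_i=0$ for some $i$. Theorem 1 of [1] shows that, for i.i.d. Gaussian $A$, success has high probability once
$$m\ge2\bar h\log\frac n{\bar s}+\frac75\bar s+1.\tag{2}$$

We address two questions:

- Does (2) remain valid for structured matrices?
- Where does recovery with such matrices break down?

### A. Overview of Our Approach and Main Results

Let $\Phi\in\mathbb R^{m\times n}$ have rank $m$, and let $P$ be the orthogonal projector onto its row space $V$. Define the *coherence*
$$\mu(\Phi)=\max_{i,j}\Big|\frac nmP_{ij}-\delta_{ij}\Big|.$$
For a unit-norm tight frame, this is the largest absolute inner product between distinct columns. We measure with the *scrambled* matrix $A=\Phi\Pi$, where $\Pi$ is a uniformly random signed permutation matrix. Scrambling does not change the law of a Gaussian matrix.

*1) Overview of results.* Under the assumption $\mu(\Phi)\le n^{-\alpha}$, we give a sufficient number of measurements (Theorem 6) and, for $m=o(n)$, a necessary one (Theorem 7). They differ by $2\epsilon\bar s+O(\bar h\log\log(n/\bar h))$.

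*2) A representative result.*

**Theorem 1 (simplified).** *For all $\alpha\in(0,\frac12)$ and $\epsilon\in(0,1)$ there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\mu(\Phi)\le n^{-\alpha}$, and $A=\Phi\Pi$. Let $x^\star,w$ be fixed, with $0<\bar h\le c_0n$. If*
$$m\ge2\bar h\log\frac n{\bar s}+(1+\epsilon)\bar s,\tag{3}$$
*then (1) succeeds with probability at least $1-1/n$.*

The logarithmic term of (2) is thus kept exactly, and $7/5$ drops to $1+\epsilon$. Unlike (2), the theorem requires large $n$ and small $\bar h/n$, and its coherence condition forces $m\ge n^{2\alpha}/2$. Its failure probability is only polynomially small. We have not optimized $c_0$ or $n_0$.

*3) An example.* Let $m$ be a power of two and $n=m^2$. Let $\Phi$ have entries $m^{-1/2}(-1)^{\mathrm{Tr}(ux+vx^3)}$, with rows $x\in\mathbb F_m$ and columns $(u,v)\in\mathbb F_m^2$. This is a unit-norm tight frame, and $\mu(\Phi)\le2/\sqrt m$ by Weil's bound. Suppose $\bar s/m\to a>0$ and $\bar h\log m/m\to b>0$. By Theorems 6 and 7, the probability of success tends to one if $a+2b<1$ and to zero if $a+2b>1$.

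### B. Outline

Section II reviews earlier work. Section III reduces (1) to a simpler feasibility problem. Section IV states the main results, and Section V proves them. The Appendix contains the random matrix estimates.

## II. Related Work

Bound (2) rests on the Gaussian width method of [2]. For Gaussian matrices, the statistical dimension locates the transition [3], and the constant 2 for basis pursuit (BP) at sublinear sparsity goes back to [4]. Our contribution is therefore the class of matrices, and not the value of the Gaussian threshold. Universality for matrices with independent entries was studied in [5].

For structured matrices and random signals, classical bounds for BP have the form $m\ge Cs\log n$ [6], [7]. Experiments indicated that many deterministic frames share the Gaussian transition [8], and universality was later proved for message passing and strongly convex estimators [9], [10].

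The closest works concern BP with $m$ proportional to $n$. In [11], subsampled unitary matrices are shown to recover signals of linear sparsity on random supports. In [12], the Gaussian transition is obtained under a fourth-power condition on the row-space projector, which tight frames of coherence $O(n^{-1/2})$ satisfy. The proportional regime does not locate the threshold when $m=o(n)$. To our knowledge, the sharp threshold in that regime was not known for general incoherent frames, even for BP.

Several of our tools have precedents.

- Section III uses the region counting of [13], [14] to relate (1) to Modified-CS [15].
- We start from the least-squares certificate of [16] and correct it repeatedly, in the spirit of [17].
- Cancelling the mean derivative of a nonlinearity is the idea behind orthogonal message passing [18]. We cancel several derivatives.
- Step 2 of the Appendix uses the polynomial extrapolation of [19], [20].

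## III. The Geometry of $\ell_1$-$\ell_1$ Minimization

### A. Known Results and Tools

We write $Q(u)$ for the standard Gaussian tail, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Below, $\sigma$ is a vector of independent uniform signs.

**(T1)** [21] If $\|b\|_2\le1$, then $\mathbb P(|\langle b,\sigma\rangle|\ge u)\le CQ(u)$ for $u\ge0$, with $C$ absolute.

**(T2)** [22] If $\|b\|_2=1$ and $\|b\|_\infty\le\nu\to0$, then $\mathbb P(\langle b,\sigma\rangle>u)=(1+o(1))Q(u)$ uniformly for $1\le u=o(\nu^{-1/3})$.

**(T3)** [23] If $F$ is a Lipschitz function of a standard Gaussian vector and $q\ge1$, then $\|F-\mathbb EF\|_{L^q}\le C_q\big\|\|\nabla F\|_2\big\|_{L^q}$. One may take $C_2=1$.

**(T4)** [24] Let $Y$ be a sum of independent positive semidefinite matrices of order at most $n$ and norm at most 2, with $\|\mathbb EY\|\le1$. Then $\mathbb P(\|Y\|\ge u)\le n(e/u)^{u/2}$ for $u\ge e$.

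**(T5)** (Bernstein's inequalities.) Say that $f$ has *bandwidth* $\lambda$ if it is the Fourier transform of a finite complex measure on $[-\lambda,\lambda]$. Then $\|f^{(a)}\|_\infty\le\lambda^a\|f\|_\infty$. Also, a polynomial of degree at most $p$ that is bounded by 1 on $[0,1]$ is bounded by $7^p$ on the unit disc, and hence so are its coefficients.

### B. Certificates and One-Sided Components

Problem (1) with data $(\Phi\Pi,x^\star,w)$ is equivalent to (1) with data $(\Phi,\Pi x^\star,\Pi w)$. We use the second form. The subdifferential of half the objective at the signal is a box $\mathcal K$ with the following sides.

| Components | Condition | Side |
|---|---|---|
| bad, $S$ | $x_i^\star(x_i^\star-w_i)>0$ | $\{\sigma_i\}$ |
| good, $H$ | $x_i^\star(x_i^\star-w_i)<0$ | $\{0\}$ |
| one-sided, $O$ | exactly one of $x_i^\star$, $x_i^\star-w_i$ is zero | $\sigma_i[0,1]$ |
| all others | $x_i^\star=w_i=0$ | $[-1,1]$ |

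After scrambling, $S,H,O$ are uniformly random disjoint sets of fixed sizes, and the $\sigma_i$ are independent uniform signs. Moreover,
$$|S|=\bar h,\qquad \bar s=|S|+|H|+|O|/2.$$

**Proposition 2.** *Problem (1) succeeds if and only if the columns of $\Phi$ indexed by $S\cup H$ are linearly independent and $V$ meets the relative interior of $\mathcal K$.*

*Proof.* The objective is polyhedral, so success means that $\max_{k\in\mathcal K}\langle k,u\rangle>0$ for every nonzero $u\in V^\perp$. If $v\in V\cap\operatorname{ri}\mathcal K$, this maximum equals $\max_k\langle k-v,u\rangle$, which is positive unless $u$ is supported on $S\cup H$.

Conversely, if a nonzero null vector $u$ is supported on $S\cup H$, then $u$ or $-u$ violates the condition. If $V\cap\operatorname{ri}\mathcal K=\emptyset$, a separating hyperplane supplies a violating $u$. ∎

We next show that a one-sided component acts as an equality constraint with probability one half. This accounts for the term $\xi/2$.

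Let $\mathcal C$ be a nonempty, relatively open convex set, and let $\ell_i$, $i\in O$, be affine functions on its affine hull. Let $r$ count the sign vectors $\sigma$ for which some point of $\mathcal C$ has $\sigma_i\ell_i>0$ for all $i$. For $F\subseteq O$, put $\mathcal C_F=\{v\in\mathcal C:\ell_i(v)=0,\ i\in F\}$.

Call $F$ *admissible* if $\mathcal C_F\neq\emptyset$ and the linear parts of $\ell_i$, $i\in F$, are independent. Call it *simple* if, in addition, no $\ell_j$ with $j\notin F$ vanishes identically on $\mathcal C_F$.

**Lemma 3.** *The number $r$ is at least the number of simple sets and at most the number of admissible sets.*

*Proof.* We use induction on $|O|$, the empty case being clear. If some $\ell_i$ vanishes identically, then $r=0$ and no set is simple.

Otherwise fix $i$. Let $r'$ and $r''$ be the counts for the remaining functions on $\mathcal C$ and on $\mathcal C_{\{i\}}$, with $r''=0$ if that set is empty. A cell counted by $r'$ is split in two by $\ell_i$ exactly when it meets $\mathcal C_{\{i\}}$. Hence $r=r'+r''$.

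Admissible sets without $i$ are those of the first system, and admissible sets with $i$ correspond to those of the second. Both correspondences send simple sets to simple sets. ∎

**Proposition 4.** *Let $F$ be a uniformly random subset of $O$, and let $T=H\cup F$. Let $\mathcal E$ be the event that the columns indexed by $S\cup T$ are independent and some $v\in V$ satisfies*
$$v_S=\sigma_S,\qquad v_T=0,\qquad |v_j|<1\quad(j\notin S\cup T).\tag{4}$$
*Let $\mathcal E'$ be the event that, in addition, no other column lies in the span of those columns. Then*
$$\mathbb P(\mathcal E')\le\mathbb P(\text{success})\le\mathbb P(\mathcal E).$$

*Proof.* Condition on $S,H,O,\sigma_S$. Let $\mathcal C$ be the set of $v\in V$ satisfying (4) with $H$ in place of $T$. If $\mathcal C$ is empty, or if the columns in $S\cup H$ are dependent, all three probabilities vanish.

Otherwise apply Lemma 3 with $\ell_i(v)=v_i$. By Proposition 2, success has probability $r2^{-|O|}$. The event $\mathcal E$ says that $F$ is admissible, and $\mathcal E'$ implies that $F$ is simple. ∎

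Given $|F|$, the pair $(S,T)$ is uniform among disjoint pairs of its sizes, and it is independent of the signs on $S$. The mean of $|S|+|T|$ is $\bar s$.

## IV. Main Results

### A. Definitions and Preliminary Results

For $\bar h>0$, set
$$L=\log(en/\bar h).$$
Multiples of $\bar h$ are read as zero when $\bar h=0$. Besides incoherent unit-norm tight frames, the following matrices meet our assumption.

**Proposition 5.** *Fix $\gamma\in(0,1)$, and let $m\ge n^\gamma$ with $n$ large. In each case below, $\mu(\Phi)\le n^{-\gamma/3}$ with probability at least $1-1/n$.*

1. *$\Phi$ consists of $m$ random rows of an orthogonal matrix with entries $O(n^{-1/2})$, such as a Hadamard or cosine transform.*
2. *$\Phi$ consists of the real and imaginary parts of $m/2$ Fourier rows, with distinct frequencies drawn uniformly from $\{k:0<k<n/2\}$.*
3. *$\Phi$ is i.i.d. Gaussian.*

*Proof.* In the first two cases, $\frac nmP_{ij}$ is an average of bounded terms sampled without replacement, with mean $\delta_{ij}+O(1/n)$. Hoeffding's inequality [25] and a union bound give $\mu=O(\sqrt{\log n/m})$. In the third case, the same bound follows from the Johnson–Lindenstrauss estimate [26] applied to the vectors $e_i$ and $e_i\pm e_j$. ∎

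For random $\Phi$, the theorems apply conditionally on $\Phi$.

### B. $\ell_1$-$\ell_1$ Minimization

In both theorems, $\alpha\in(0,\frac12)$ and $\epsilon\in(0,1)$ are fixed, $\mu(\Phi)\le n^{-\alpha}$, $A=\Phi\Pi$, and $x^\star,w$ are deterministic.

**Theorem 6 (sufficiency).** *There are $C_0$ and $n_0$, depending only on $\alpha$ and $\epsilon$, such that (1) succeeds with probability at least $1-1/n$ whenever $n\ge n_0$ and*
$$m\ge(1+\epsilon)\bar s+\bar h\,(2L-\log L+C_0).\tag{5}$$

**Theorem 7 (necessity).** *Along any sequence of instances with $n\to\infty$, $m/n\to0$, and*
$$m\le(1-\epsilon)\bar s+\bar h\,(2L-8\log L),\tag{6}$$
*the probability that (1) succeeds tends to zero.*

Thus, when $m=o(n)$, no matrix in the class allows smaller leading coefficients than 1 for $\bar s$ and 2 for $\bar hL$. The choice $w=0$ turns (1) into BP and gives $\bar h=\bar s=s$. The transition of BP in this regime therefore lies at $2s\log(n/s)-\Theta(s\log\log(n/s))$.

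The permutation cannot be omitted. Take $2s$ random rows of a Walsh–Hadamard matrix, let $x^\star$ be supported on a subgroup of order $s=\sqrt n$, and let $w=2x^\star$. Then $\bar h=0$ and $\bar s=s$, so (5) holds. However, the rows of the full matrix have only $s$ distinct restrictions to the support, all equally frequent. With high probability the sample misses one, and Proposition 2 rules out success.

## V. Proof of Main Results

Throughout, $n$ is large. The constants $c,C>0$ depend only on $\alpha$, $\epsilon$, and the fixed exponents in the statement being proved. The squared entries of $\frac nmP-I$ sum to $n(n/m-1)$, so
$$m\ge n^{2\alpha}/2.\tag{7}$$

### A. Auxiliary Results

Let $S,T$ be disjoint, with the columns in $S\cup T$ independent. We use the following notation.

- $Z$ is the complement of $S\cup T$, $z=|Z|$, and $d=m-|S|-|T|$.
- $R$ is the orthogonal projector of $\mathbb R^Z$ onto the $d$-dimensional space $\{v_Z:v\in V,\ v_{S\cup T}=0\}$, and $M=\frac zdR-I$.
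- $B\in\mathbb R^{Z\times S}$ maps $\sigma$ to $v_Z$, where $v$ is the shortest vector in $V$ with $v_S=\sigma$ and $v_T=0$. Minimality gives $RB=0$.
- $\|r\|_*=\min\{\|r-u\|_\infty:u\in\operatorname{range}R\}$. This seminorm satisfies $\|r\|_*=\|Mr\|_*$.

System (4) is solvable if and only if $\|B\sigma_S\|_*<1$. Column $j\in Z$ lies outside the span of the columns in $S\cup T$ if and only if $R_{jj}>0$.

**Proposition 8.** *Let $S,T$ be uniformly random disjoint sets of fixed sizes, with $d\ge\max\{\epsilon m/3,|S|\}$. With probability at least $1-n^{-3}$, their columns are independent and*
$$\|M\|_{\max},\quad\|B\|_{\max},\quad\Big\|BB^\top-|S|\Big(\frac1d-\frac1z\Big)I\Big\|_{\max}\ \le\ n^{-\alpha/3},\tag{8}$$
$$\|B\|^2\le\frac zd\Big(2\min\Big\{\frac zd,\log n\Big\}\Big)^{K_0},\tag{9}$$
*where $K_0\ge1$ is a constant.*

The proof is in the Appendix.

Now set $\nu=n^{-\alpha/4}$ and $\varrho=\nu^{-1/8}$. For the rest of this subsection, $M$ and a matrix $\hat B$ with rows $b_j$ are deterministic and satisfy
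$$\|M\|_{\max}\le\nu,\qquad\|b_j\|_2\le1,\qquad\|b_j\|_\infty\le\nu,\qquad|\Gamma_{ij}|\le\nu\ \ (i\ne j),\tag{10}$$
where $\Gamma=\hat B\hat B^\top$. Let $\eta$ have i.i.d. symmetric entries in $[-1,1]$, and let $v=\hat B\eta$. Define
$$[f]_j=\sum_{a\ge0}\varrho^{-a}\,|\mathbb Ef^{(a)}(v_j)|.$$
The next lemma compares the coordinates of $v$ with independent variables. Its bound factorizes, which makes it useful far in the tails.

**Lemma 9.** *Let the functions $f_j$ have bandwidth $\varrho/2$.*

*(a) For every set $I$ of at most $\log^2n$ indices,*
$$\Big|\mathbb E\prod_{j\in I}f_j(v_j)\Big|\le e\prod_{j\in I}[f_j]_j.$$

*(b) If $\eta$ is a vector of signs and $i\ne j$, then*
$$\big|\operatorname{Cov}(f_i(v_i),f_j(v_j))-\Gamma_{ij}\,\mathbb Ef_i'(v_i)\,\mathbb Ef_j'(v_j)\big|\le C\varrho^4(\Gamma_{ij}^2+\omega_{ij})[f_i]_i[f_j]_j,$$
*where $\omega_{ij}=\sum_k|b_{ik}b_{jk}|(b_{ik}^2+b_{jk}^2)$.*

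*Proof.* The function $\Lambda(\zeta)=\log\mathbb Ee^{\mathrm i\zeta\eta_1}$ is even, analytic, and uniformly bounded on $|\zeta|\le1$. Put
$$U(\zeta)=\sum_k\Big[\Lambda\Big(\sum_{j\in I}\zeta_jb_{jk}\Big)-\sum_{j\in I}\Lambda(\zeta_jb_{jk})\Big].$$
The joint characteristic function of $(v_j)_{j\in I}$ is $e^U$ times the product of the marginal ones. On the polydisc $|\zeta_j|\le\varrho$, Taylor expansion and (10) give
$$|U|\le|I|^2\varrho^2\nu+C|I|^4\varrho^4\nu^2\le1.$$
Hence $e^U=\sum_ac_a\zeta^a$ with $|c_a|\le e\varrho^{-|a|}$, by Cauchy's estimate. The series converges absolutely and uniformly on the spectra of the $f_j$. Integrating against their Fourier measures yields
$$\mathbb E\prod_jf_j(v_j)=\sum_ac_a\prod_j\mathrm i^{-a_j}\,\mathbb Ef_j^{(a_j)}(v_j).\tag{11}$$
This proves (a).

For (b), let $\Lambda_0(\zeta)=\Lambda(\zeta)+\zeta^2/2$. Since $\Lambda_0''(\zeta)=O(|\zeta|^2)$, small $u,u'$ satisfy
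$$|\Lambda_0(u+u')-\Lambda_0(u)-\Lambda_0(u')|\le C|uu'|(|u|^2+|u'|^2).$$
Therefore $|e^U-1+\Gamma_{ij}\zeta_i\zeta_j|\le C\varrho^4(\Gamma_{ij}^2+\omega_{ij})$ on the polydisc. Apply Cauchy's estimate to this difference in (11). ∎

In the next two results, $D$ satisfies $\max\{3,z/d\}\le D\le n$. Then $\|M\|\le D$, and each row of $M$ has squared norm at most $2D$. The following lemma removes rare large coordinates at little cost.

**Lemma 10.** *For each $K_1\ge1$ there is $K$ with the following property. Let $r\in\mathbb R^Z$ be an odd, $D^{K_1}$-Lipschitz function of a standard Gaussian vector. If $\theta\ge0$ and $\mathbb P(|r_j|>\theta)\le D^{-K}$ for all $j$, then*
$$\mathbb E\big(\|r\|_*-\theta-3/D\big)_+\le n^{-4}.$$

*Proof.* Put $\theta_1=\theta$ and $\theta_k=D^{-k}$ for $k\ge2$. Define
$$r^1=r,\qquad r^{k+1}=M\operatorname{soft}(r^k;\theta_k+D^{-k}),$$
where $\operatorname{soft}(u;\lambda)=\operatorname{sign}(u)(|u|-\lambda)_+$ acts entrywise. Then
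$$\|r^k\|_*\le\theta_k+D^{-k}+\|r^{k+1}\|_*.\tag{12}$$
Each $r^k$ is odd, hence centered, and is Lipschitz with constant $L_k=D^{K_1+k}$. Let $\pi_k=\max_j\mathbb P(|r_j^k|>\theta_k)$.

Take a $D^k$-Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals 0 for $|u|\le\theta_k$ and 1 for $|u|\ge\theta_k+D^{-k}$. Almost everywhere,
$$\|\nabla r_j^{k+1}\|_2\le L_kY_j,\qquad Y_j=\Big(\sum_iM_{ji}^2\,\chi(r_i^k)^2\Big)^{1/2}.$$
Here $\mathbb EY_j^2\le2D\pi_k$, and $Y_j$ is $\nu D^kL_k$-Lipschitz. Apply (T3) with $q=320/\alpha$, first to $Y_j$ and then to $r_j^{k+1}$. Markov's inequality gives
$$\pi_{k+1}\le\big[D^{K_2k}(\sqrt{\pi_k}+\nu)\big]^q,$$
where $K_2$ depends only on $K_1$ and $\alpha$.

Choose $K\ge\max\{160(K_2+1)/\alpha,\,4(K_1+1)\}$, and let $k^*$ be the first $k$ with $D^{-Kk}\le n^{-20}$. For $k<k^*$ we have $\nu\le D^{-Kk\alpha/80}$. So $\pi_k\le D^{-Kk}$ implies $\pi_{k+1}\le D^{-2Kk}\le D^{-K(k+1)}$. By induction $\pi_{k^*}\le D^{-Kk^*}$, and therefore
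$$\mathbb E\big(\|r^{k^*}\|_\infty-\theta_{k^*}\big)_+\le nL_{k^*}\sqrt{\pi_{k^*}}\le nD^{-Kk^*/4}\le n^{-4}.$$
Summing (12) over $k<k^*$ finishes the proof. ∎

We also need a smooth thresholding function. Fix a smooth nondecreasing $\chi_0$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $1\le t\le2\sqrt{\log n}$, let $\psi$ be the odd function with
$$\psi(u)=(u-t)\,\chi_0(t(u-t))\,\chi_0(2-u/\log n),\qquad u\ge0.\tag{13}$$
It vanishes on $[-t,t]$, equals $u-t$ on $[t+1/t,\log n]$, and satisfies $\|\psi^{(a)}\|_\infty\le C_at^{a-1}$ for $a\ge1$.

Apply (T1) conditionally on the $|\eta_k|$, and use $Q(t+u)\le e^{-tu}Q(t)$. This gives
$$\mathbb P(|v_j|>t)\le CQ(t),\qquad\mathbb E\psi(v_j)^2\le CQ(t)/t^2.\tag{14}$$

Let $\tilde\psi$ be obtained by restricting the Fourier transform of $\psi$ to $[-\sqrt\varrho,\sqrt\varrho]$. That transform is $O(t^k|\zeta|^{-k}\log n)$ for each fixed $k\ge1$, and $\varrho$ is a power of $n$. Hence
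$$\|\tilde\psi^{(a)}-\psi^{(a)}\|_\infty\le n^{-5}\quad\text{for each fixed }a\ge0.\tag{15}$$
Finally, fix an integer $J=J(\alpha)$ with $\varrho^{-J/3}\le n^{-6}$.

**Proposition 11.** *Assume (10) and $\|\hat B\|\le D^{K_0+1}$. Let $t^2=2\log D+\log\log D$. There is a constant $C_1$ such that, for uniform signs $\sigma$,*
$$\mathbb P\big(\|\hat B\sigma\|_*\ge t+C_1/t\big)\le n^{-3}.$$

*Proof.* Let $g$ be standard Gaussian, and let $\eta_k$ be $Dg_k$ clipped to $[-1,1]$. We first bound $\|v\|_*$ for $v=\hat B\eta$. Note that $Q(t)\le C/(Dt^2)$, and that every fixed power of $t$ is at most $CD$.

*Step 1: cancelling the low derivatives.* Define
$$\psi_j(u)=\tilde\psi(u)-\sum_{l=1}^J\gamma_{jl}\sin(lu/J),$$
with coefficients chosen so that $\mathbb E\psi_j^{(a)}(v_j)=0$ for all $a\le2J$. Even orders vanish by symmetry. The odd orders form a fixed invertible Vandermonde system in the unknowns $\gamma_{jl}\mathbb E\cos(lv_j/J)$, and $\mathbb E\cos(lv_j/J)\ge\frac12$.

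By (14) and (15), $|\gamma_{jl}|\le Ct^{2J}/D$. Consequently,
$$\mathbb E\psi_j(v_j)^2\le\frac C{Dt^4},\qquad\mathbb E\psi_j^{(a)}(v_j)^2\le\frac{Ct^{2J}}D\quad(a\le J),\tag{16}$$
$$|u-\psi_j(u)|\le t+C/t+|u|\,\mathbf 1\{|u|>\log n\}.\tag{17}$$

*Step 2: bounding the brackets.* The number $N=(\log n)^{J+1}$ bounds $\|\psi_j^{(a)}\|_\infty$ for $a\le J$. We claim that
$$[\psi_j]_j\le n^{-4},\qquad[\psi_j^k]_j\le\frac{CN^{k-2}}{Dt^4}\quad(2\le k\le\log^2n).\tag{18}$$
The first bound follows from Step 1 and (T5). For the second, split the sum over $a$ into three parts.

- The term $a=0$ is covered by (16).
- For $1\le a\le J$, the derivative $(\psi_j^k)^{(a)}$ is a sum of $k^a$ products. By (16), each has absolute mean at most $CN^{k-2}t^{2J}/D$. The factor $(k/\varrho)^a$ absorbs all powers of $t$.
- By (T5), the terms $a>J$ sum to at most $\sum_{a>J}(k/\sqrt\varrho)^aN^k\le N^{k-2}n^{-4}$.

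*Step 3: the corrected vector.* Put $r=M(\psi_j(v_j))_{j\in Z}$. Let $p\le\log^2n$ be even and $\lambda=t^2\sqrt p$. Expand $r_i^p$ by the multinomial theorem and apply Lemma 9(a) to each term. This gives
$$\mathbb Er_i^p\le e\,p!\,\lambda^{-p}\prod_j\Big(1+\sum_{k=1}^p\frac{(\lambda|M_{ij}|)^k}{k!}[\psi_j^k]_j\Big).$$
We have $\lambda\nu N\le1$ and $\sum_jM_{ij}^2\le2D$. By (18), the product is at most $\exp(1+C\lambda^2/t^4)\le e^{Cp}$. Thus
$$\|r_i\|_{L^p}\le C\sqrt p/t^2.$$

As a function of $g$, the vector $r$ is odd and $D^{K_1}$-Lipschitz for a constant $K_1$. Take $K$ from Lemma 10, and let $p$ be the least even integer above $K\log D$. Markov's inequality gives $\mathbb P(|r_i|>C/t)\le e^{-p}\le D^{-K}$.

Since $\|v\|_*\le\max_j|v_j-\psi_j(v_j)|+\|r\|_*$, Lemma 10, (17), and (T1) yield
$$\mathbb E\big(\|v\|_*-t-C/t\big)_+\le2n^{-4}.\tag{19}$$

*Step 4: returning to signs.* For $\sigma=\operatorname{sign}g$, we have $\mathbb E[\eta\mid\sigma]=\kappa\sigma$ with $\kappa\ge1-1/D$. By Jensen's inequality, (19) also holds with $\kappa\|\hat B\sigma\|_*$ in place of $\|v\|_*$. Apply Markov's inequality at level $1/t$, and use $t/D\le C/t$. ∎

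### B. Proof of Theorems 6 and 1

*Theorem 6.* Write $\Theta=\bar h(2L-\log L+C_0)$, with $C_0\ge1$. By (5), $m-\bar s\ge\max\{\Theta,\epsilon m/2\}$.

Draw $F$ as in Proposition 4. Since $|O|\le2m$, Hoeffding's inequality gives $|S|+|T|\le\bar s+m^{2/3}$ except with probability $\exp(-m^{1/3})$. Condition on such a value of $|F|$. Then $d\ge(m-\bar s)(1-Cm^{-1/3})$, so by (7),
$$d\ge\epsilon m/3,\qquad d\ge\Theta-\bar h\ge\bar hL.$$
Proposition 8 therefore applies. On its event the columns in $S\cup T$ are independent and every $R_{jj}$ is positive. To obtain $\mathcal E'$, it remains to show that $\|B\sigma_S\|_*<1$. This is trivial if $\bar h=0$.

Otherwise put $D=D_0n/d$, define $t$ as in Proposition 11, and set $\tau=t+C_1/t$. Choose the constant $D_0\ge3$ so that $\tau\le D$ whenever $D\ge D_0$. By (7), $D\le n$. From $d\ge\bar hL$ we also get $D\le D_0e^L/L$. Hence
$$\tau^2\le2L-\log L+C_3,$$
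where $C_3$ does not depend on $C_0$.

Take $C_0\ge C_3+2$. Then $d\ge\bar h(\tau^2+1)$. By (8), the squared row norms of $\hat B=\tau B$ are at most
$$\frac{\tau^2}{\tau^2+1}+\tau^2n^{-\alpha/3}\le1,$$
because $\tau^2=O(\log n)$. The other conditions in (10) also follow from (8), and (9) gives $\|\hat B\|\le D^{K_0+1}$.

Proposition 11 now shows that $\|B\sigma_S\|_*<1$ except with probability $n^{-3}$. By Proposition 4, the failure probability of (1) is at most $\exp(-m^{1/3})+2n^{-3}\le1/n$. ∎

*Theorem 1.* Apply Theorem 6 with $\epsilon/2$. The inequality $2\log u\le\epsilon u/2+2\log(4/\epsilon)$, at $u=\bar s/\bar h$, gives
$$2\bar hL\le2\bar h\log\frac n{\bar s}+\frac\epsilon2\bar s+\bar h\Big(2+2\log\frac4\epsilon\Big).$$
So (3) implies the required instance of (5) when $\log L\ge C_0+2+2\log(4/\epsilon)$. This holds if $\bar h\le c_0n$ and $c_0$ is small enough. ∎

### C. Proof of Theorem 7

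By Proposition 4, it suffices to prove $\mathbb P(\mathcal E)\to0$. We may treat the cases below along subsequences.

*Step 1: reduction.* The variable $|S|+|T|$ has mean $\bar s$ and variance at most $\bar s/2$. If $\bar s\ge(1+\epsilon/2)m$, it exceeds $m$ with probability tending to one, and then $\mathcal E$ fails.

Assume therefore that $\bar s<(1+\epsilon/2)m$. By (6),
$$\Theta:=\bar h(2L-8\log L)\ge\epsilon m/2.$$
In particular, $\bar h\to\infty$. Also $L\to\infty$, since $\bar h\le\bar s=o(n)$.

The event $\mathcal E$ implies that (4) is solvable with non-strict inequalities. That property survives when $S$ and $T$ are replaced by subsets, which we choose uniformly at random as follows.

- If $\Theta>2m$, discard $T$ and shrink $S$ until $m\le\Theta\le2m$, redefining $\bar h$ and $L$ accordingly. This is possible because one deletion changes $\Theta$ by $O(\log n)$.
- If $\Theta\le2m$, keep $S$ and shrink $T$ until $|S|+|T|=\max\{\bar h,\lceil(1-\epsilon)\bar s\rceil\}$. This is possible with probability tending to one.

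In both cases $\bar h=o(m)$ and $\epsilon m/3\le d\le\Theta\le2m$. Thus $d\asymp\bar hL$ and $z\sim n$.

Condition on sets $S,T$ satisfying Proposition 8. Define
$$\tau^{-2}=\bar h\Big(\frac1d-\frac1z\Big)+n^{-\alpha/3},\qquad\hat B=\tau B,\qquad v=\hat B\sigma_S,\qquad t=\tau+\frac1\tau.$$
Then (10) holds, and $\|b_j\|_2^2\ge1-\nu$. Since $d/z=O(Le^{-L})$,
$$t^2\asymp L,\qquad t^2\le2L-8\log L+3,\qquad Q(t)\ge cL^{7/2}\bar h/n.\tag{20}$$
We must show that $\mathbb P(\|v\|_*\le\tau)\to0$.

*Step 2: a test vector.* Take $\psi$ from (13), and put
$$\rho_j=\mathbb E\psi'(v_j),\qquad\phi_j=\psi(v_j)/\rho_j.$$
By (T1), (T2), and (14),
$$\rho_j\asymp Q(t),\qquad\mathbb E|\phi_j|\asymp1/t,\qquad\mathbb E\phi_j^2\le\frac C{t^2Q(t)}.\tag{21}$$

Suppose that $v'-v\in\operatorname{range}R$ and $\|v'\|_\infty\le\tau$. Since $Rv=0$, we have $v=v'-Rv'$. Also $\phi_jv_j\ge t|\phi_j|$. Therefore
$$t\|\phi\|_1\le\langle\phi,v\rangle\le\tau\|\phi\|_1+\tau\sqrt z\,\|R\phi\|_2,$$
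that is,
$$\|\phi\|_1\le\tau^2\sqrt z\,\|R\phi\|_2.\tag{22}$$

*Step 3: second moments.* Apply Lemma 9(b) to the band-limited versions of $\psi/\rho_j$ and $|\psi|/\rho_j$. The function $|\psi|$ is smooth, and (15) holds for it as well. The brackets are $O(1)$: use (14) and (21) for orders $a\le J$, and (T5) for the rest.

For $i\ne j$, put $\varepsilon_{ij}=C\nu^{-1/2}(\Gamma_{ij}^2+\omega_{ij})+n^{-3}$. Since $\psi$ is odd and $|\psi|$ is even, we obtain
$$|\mathbb E\phi_i\phi_j-\Gamma_{ij}|\le\varepsilon_{ij},\qquad\big|\operatorname{Cov}(|\phi_i|,|\phi_j|)\big|\le\varepsilon_{ij}\le C\nu.$$
Together with (21) and $zQ(t)\to\infty$, the second estimate gives $\operatorname{Var}\|\phi\|_1=o(z^2/t^2)$. Hence $\|\phi\|_1\ge cz/t$ with probability tending to one.

Since $\operatorname{tr}(R\Gamma)=0$, the first estimate gives
$$\mathbb E\|R\phi\|_2^2\le\sum_jR_{jj}\,\mathbb E\phi_j^2+\sum_{i\ne j}|R_{ij}|\,\varepsilon_{ij}.$$
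By (20) and (21), the first sum is at most $CzL^{-7/2}$. For the second, use $|R_{ij}|\le\nu d/z$ for $i\ne j$, $\sum_jR_{ij}^2\le2d/z$, and (9):
$$\sum_{i\ne j}|R_{ij}|\Gamma_{ij}^2\le\nu d\,\|\hat B\|^2\le\nu z(\log n)^C,$$
$$\sum_{i\ne j}|R_{ij}|\omega_{ij}\le2\sum_{i,k}|b_{ik}|^3\sum_j|R_{ij}b_{jk}|\le2z\nu\sqrt{2d/z}\,\|\hat B\|\le\nu z(\log n)^C.$$
Thus $\mathbb E\|R\phi\|_2^2=o(z/t^6)$. The right side of (22) is therefore $o(z/t)$ in probability, so (22) fails with probability tending to one. ∎

## VI. Conclusions

For large $n$ and small $\bar h/n$, the measurement bound of [1] needs only polynomially small coherence and a random signed permutation of the columns. When $m=o(n)$, all such matrices share one threshold to first order. Our analysis is limited to real signals, exact measurements, and $\beta=1$. It does not treat $m=n^{o(1)}$, and it determines the order of the $\bar h\log L$ correction but not its coefficient.

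## Appendix: Proof of Proposition 8

We impose the constraints one at a time and control the accumulated error with the following lemma.

**Lemma 12.** *Fix $K\ge1$ and $\lambda\in\{n^{-\alpha},n^{-\alpha/2}\}$. Consider an adapted sequence of symmetric $n\times n$ matrices with at most $m$ steps, starting from $\|X\|_{\max}\le\lambda$. Suppose each step $X\to X'$ satisfies $|X'_{ab}|\le|X_{ab}+\Delta_{ab}|$. With $x=\|X\|_{\max}+\lambda$, assume that, conditionally on the past,*
$$|\Delta_{ab}|\le\frac x{\log^2n},\qquad|\mathbb E\Delta_{ab}|\le\frac{Kx}m,$$
$$\mathbb E\Delta_{ab}^2\le\frac Km\Big(\lambda^2+\sum_iW_{ai}X_{ib}^2+\sum_iW_{bi}X_{ia}^2\Big),$$
*where $W$ is determined by the past, is nonnegative, and has row and column sums at most 1. Then $\|X\|_{\max}\le\lambda^{3/4}$ at all times, except with probability $n^{-10}$.*

*Proof.* Let $p$ be the even integer nearest to $\log(1/\lambda)/(40K)$, and let $\Psi=\sum_{a,b}(X_{ab}^p+\lambda^p)$. Then $x\le2\Psi^{1/p}$ and $n^{2/p}=O(1)$. Use Taylor's formula, distinguishing whether or not $|\Delta_{ab}|\le|X_{ab}|/p$:
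$$(X_{ab}+\Delta_{ab})^p\le X_{ab}^p+pX_{ab}^{p-1}\Delta_{ab}+\frac{p^2}2\Big(eX_{ab}^{p-2}+\Big(\frac x{\log n}\Big)^{p-2}\Big)\Delta_{ab}^2.$$

Take conditional expectations and sum over $a,b$. By Hölder's inequality, the linear term contributes $O(p\Psi/m)$. Since $W$ is a contraction on $\ell_{p/2}$, the term with $X_{ab}^{p-2}$ contributes at most $\frac{3e}2Kp^2\Psi/m$. The last term contributes $o(\Psi/m)$, because $(2/\log n)^{p-2}$ is smaller than every fixed power of $1/n$.

Hence $\mathbb E\Psi'\le(1+5Kp^2/m)\Psi$. The maximal inequality for nonnegative supermartingales bounds the exceptional probability by $2n^2e^{5Kp^2}\lambda^{p/4}\le e^{-c\log^2n}$. ∎

Reveal $T$ and then $S$ in random order. Let $Z,z,d,R,M,B$ refer to the current stage, so that $d\ge\epsilon m/3$ throughout. Extend matrices by zero outside $Z\times Z$, and set $\Delta_{ab}=0$ for entries that leave this set. Put
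$$G=I+M,\qquad\vartheta=\frac1d-\frac1z.$$
We have $G^2=\frac zdG$. So, as long as $\|M\|_{\max}\le\frac12$, all $a,b\in Z$ satisfy
$$\frac1z\sum_{i\ne a,b}G_{ai}G_{ib}=\vartheta\delta_{ab}+O\Big(\frac{\|M\|_{\max}}d\Big),\qquad\frac1z\sum_i|G_{ai}G_{ib}|\le\frac2d.\tag{23}$$
In particular, $W_{ai}=\frac d{2z}G_{ai}^2$ is allowed in Lemma 12.

*Step 1: the entries of $M$ and $B$.* The next index $i$ is uniform in $Z$, and it changes $R$ to $R-R_{\cdot i}R_{i\cdot}/R_{ii}$. For $i\notin\{a,b\}$, the increment of $M_{ab}$ is therefore
$$\Delta_{ab}=\vartheta'G_{ab}-(1+\vartheta')\frac{G_{ai}G_{ib}}{G_{ii}},\qquad\vartheta'=\frac{\vartheta d}{d-1}.$$
Stop when $\|M\|_{\max}$ first exceeds $n^{-3\alpha/4}$. Before that time, (23) gives
$$|\Delta_{ab}|\le\frac Cm+C\|M\|_{\max}^2,\qquad|\mathbb E\Delta_{ab}|\le\frac Cm\Big(\|M\|_{\max}+\frac1m\Big),$$
$$\mathbb E\Delta_{ab}^2\le\frac Cm\Big(\frac1m+\sum_iW_{ai}M_{ib}^2\Big).$$
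By (7), Lemma 12 applies with $\lambda=n^{-\alpha}$. So $\|M\|_{\max}\le n^{-3\alpha/4}$ at every stage, except with probability $n^{-10}$. All pivots $R_{ii}$ are then positive, so the selected columns are independent.

If $i\in S$ is revealed last, the column of $B$ indexed by $i$ has entries $G_{ai}/G_{ii}$. Exchangeability and a union bound give $\|B\|_{\max}\le2n^{-3\alpha/4}$, except with probability $n^{-9}$.

*Step 2: the norm of $B$.* Fix a stage. Let $\ell=\min\{z/d,\log n\}$ and $\kappa=(2\ell)^{-K_3}$, with $K_3$ a large constant. Using the order of revelation, split $S$ into at most $3/\kappa$ blocks of size at most $\kappa d$.

For one block $I$, condition on $T\cup(S\setminus I)$, and mark the corresponding objects with primes. By Step 1 and exchangeability, we may assume $\|M'\|_{\max}\le n^{-\alpha/2}$. Note that $z'/d'\le z/d$.

Let $I_\rho$ contain each element of $Z'$ independently with probability $\rho d'/z'$. Let $p$ be the least even integer above $\log n$. Expanding over closed walks,
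$$\mathcal P(\rho):=\mathbb E\operatorname{tr}(M'_{I_\rho I_\rho})^p=\sum_{k=1}^pa_k\rho^k,$$
where $a_k$ collects the walks with $k$ distinct vertices. Thus
$$|a_k|\le n^k(pn^{-\alpha/2})^p.\tag{24}$$

For a second bound, note that $\|G'_{I_\rho I_\rho}\|\le z/d$. This norm also equals that of $\frac{z'}{d'}\sum_{i\in I_\rho}R'e_ie_i^\top R'$, to which (T4) applies when $\rho\le1$. Hence $0\le\mathcal P\le n(C\ell)^p$ on $[0,1]$, and (T5) gives
$$|a_k|\le n(7C\ell)^p.\tag{25}$$
Use (24) for $k\le\alpha p/4$ and (25) otherwise. For $K_3$ large enough,
$$\mathcal P(2\kappa)\le p\,(pn^{-\alpha/4})^p+pn\big(7C\ell(2\kappa)^{\alpha/4}\big)^p\le2^{-p}n^{-7}.$$

The expected size of $I_{2\kappa}$ is $2\kappa d'$, which is at least $2|I|$ and at least $n^\alpha$. So the uniform set $I$ can be coupled inside $I_{2\kappa}$, except with probability $n^{-10}$. By Markov's inequality, $\|M'_{II}\|\le\frac12$ except with probability $2n^{-7}$.

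The columns of $B$ indexed by $I$ form a submatrix of $R'_{\cdot I}(R'_{II})^{-1}$, whose squared norm is $\|(R'_{II})^{-1}\|\le2z/d$. Summing over blocks gives $\|B\|^2\le6z/(\kappa d)$. This is (9) with $K_0=K_3+3$. A union bound shows that it holds at all stages, except with probability $2n^{-5}$.

*Step 3: the matrix $BB^\top$.* Consider the stages at which $S$ is revealed. Put $\Sigma=BB^\top$ and $c=j\vartheta\le1$, where $j$ elements of $S$ have been revealed so far. Let $X=\Sigma-cI$, which starts at zero.

For the next index $i$, set $u_a=G_{ai}/G_{ii}$. The matrix $B$ becomes $[\,B-uB_{i\cdot},\ u\,]$, with row $i$ removed. For $i\notin\{a,b\}$, the increment of $X_{ab}$ is therefore
$$\Delta_{ab}=u_au_b(1+\Sigma_{ii})-u_aX_{ib}-u_bX_{ia}-(c'-c)\delta_{ab},$$
where the next value $c'$ of $c$ satisfies
$$c'-c=(1+c)\vartheta+\frac{2c}z+O(d^{-2}).$$

Take $\lambda=n^{-\alpha/2}$ and $x=\|X\|_{\max}+\lambda$. Stop when the bound on $M$ from Step 1 fails, when (9) fails, or when $\|X\|_{\max}>\lambda^{3/4}$. Before that time, the bounds on $|\Delta_{ab}|$ and $\mathbb E\Delta_{ab}^2$ required by Lemma 12 follow from (7), (23), and $|u_a|\le2n^{-3\alpha/4}$.

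For the mean, (23) gives
$$\frac1z\sum_{i\ne a,b}\frac{G_{ai}G_{ib}}{G_{ii}^2}(1+\Sigma_{ii})=(1+c)\vartheta\delta_{ab}+O(x/d).$$
Next, $G\Sigma=0$ because $RB=0$. Also $\|G_{a\cdot}\|_2^2\le2z/d$ and $\|\Sigma_{\cdot b}\|_2^2\le2\|B\|^2$. By (9) and the Cauchy–Schwarz inequality,
$$\frac1z\sum_{i\ne a,b}\frac{G_{ai}\Sigma_{ib}}{G_{ii}}=-\frac1z\sum_{i\in\{a,b\}}G_{ai}\Sigma_{ib}+O\Big(\frac{n^{-3\alpha/4}(\log n)^C}d\Big)=-\frac cz\delta_{ab}+O(x/d).$$
The main terms cancel against $c'-c$, so $|\mathbb E\Delta_{ab}|\le Cx/m$.

Lemma 12 now yields $\|X\|_{\max}\le n^{-3\alpha/8}$. The exceptional probabilities of the three steps sum to less than $n^{-3}$, which proves (8) and (9). ∎
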